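# Online facility location without the linear term: Tight regret for stores on wheels

Claude

*Autonomous unpublished manuscript*

**Abstract:** A retailer places up to $N$ mobile stores on each of $T$ days and learns a $d$-dimensional demand model from their sales. Cao, Qi and Zhang (2025) bound the regret by $\tilde O(d\sqrt{NT})+2\beta_{\mathsf{CA}}T$, where $\beta_{\mathsf{CA}}$ is the error of a continuous approximation (CA). For exogenous contexts and local demand features, we obtain $\tilde O(\sqrt{dNT})$ against the best feasible layout, which is a stronger benchmark. This removes the linear term and saves a factor $\sqrt d$ over the optimal rate for general linear semi-bandits. If the CA error is uniformly at most $\beta$, the leading term becomes $\tilde O(\sqrt{\beta dT})$. We prove matching lower bounds for both rates. Attaining them uses an exact solver for the daily problem, for which we also give an approximation scheme. Finally, when $\beta$ is small, a policy that solves just one randomly perturbed CA model per day has sublinear regret against its fully informed counterpart.

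**Keywords:** Mobile retail, facility location, contextual bandits, continuous approximation, minimax regret

## 1 Introduction

A store on wheels can open in a different place every morning. Each day's layout earns a profit and also measures demand, because every store reports the total sales in its service zone. The operator must choose layouts that serve both purposes.

Cao, Qi and Zhang (2025), henceforth CQZ, formulated this problem. Their algorithms choose an optimistic demand parameter, solve a continuous approximation (CA) of the location problem, and discretize the solution. Their main results, Theorems 2 and 3, bound the regret by

$$\tilde O(d\sqrt{NT})+2\beta_{\mathsf{CA}}T. \tag{1}$$

Here $\tilde O$ hides logarithms and model constants. The benchmark is the discretized CA layout for the true parameter. Their faster algorithm also needs diverse contexts and order $\sqrt T$ days of forced exploration.

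Bound (1) does not show that the average regret vanishes, although CQZ observe this numerically. Nor does it identify the true cost of learning. Two properties of mobile retail let us address both questions.

**Planarity.** A service zone has at most six neighbors on average. A few points therefore describe a typical zone, however many features the demand model has.

**Full coverage.** Every layout serves the whole city. If demand varies little within zones, the layout that looks most profitable already reveals what the retailer needs to know.

We make three contributions.

I. *Upper bounds.*

a) The regret against the best feasible layout is $\tilde O(\sqrt{dNT})$, with no assumption on CA accuracy or context diversity (Theorem 1).

b) Under a uniform CA gap $\beta$, the leading term is $\tilde O(\sqrt{\beta dT})$. For small $\beta$ this needs no exploration (Theorem 2 and Corollary 1).

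c) For small $\beta$, perturbing the input of the CA model removes the linear term against the corresponding CA benchmark, using one CA solve per day (Theorem 3).

II. *Lower bounds.* The rates in a) and b) are optimal up to logarithms, already under the basic cost structure of CQZ (Theorem 4).

III. *Computation.* With finitely many sites and a minimum spacing between stores, the daily problem can be solved to any fixed accuracy per store in polynomial time (Proposition 1).

| Result | Benchmark | Leading terms, up to logarithms | Daily optimization |
|---|---|---|---|
| CQZ, Theorem 3 | CA layout | $d\sqrt{NT}+2\beta_{\mathsf{CA}}T$ | CA model |
| Theorem 1 | best layout | $\sqrt{dNT}$ | $O(\log T)$ exact solves |
| Theorem 2 | best layout | $\sqrt{\beta dT}$ | one exact solve |
| Theorem 2 | best layout | $\sqrt{\beta dT}+2\beta T$ | CA model |
| Theorem 3 | perturbed CA layout | $d\sqrt{\beta T}$ | CA model |

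These gains use structure that the general formulation of CQZ does not impose. Theorem 1 needs exogenous contexts and local features (Assumption 3). Theorems 2 and 3 need a product-form kernel and an accurate CA on a neighborhood of the parameter set (Assumption 4). The kernels in all three cases studied by CQZ are local and of product form.

Section 2 discusses earlier work, and Sections 3 and 4 give the model and the algorithms. Section 5 states the regret bounds. Sections 6 and 7 discuss their implications and limits. All proofs are in the appendices.

## 2 Literature review

**Facility location and continuous approximation.** CQZ is the closest work, and we use the statement numbers of its GERAD version. Its analysis of the CA gap builds on Ouyang and Daganzo (2006). We know of no sharper regret bound, and no lower bound, for this model. Our approximation scheme applies the shifting method of Hochbaum and Maass (1985). Marx and Pilipczuk (2015) use the planarity of Voronoi diagrams to speed up offline facility location, while we use it to shorten confidence intervals.

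**Linear and combinatorial bandits.** Store-level sales are semi-bandit feedback. Takemura et al. (2021) show that the optimal leading term for linear semi-bandits is $\tilde\Theta(d\sqrt{NT})$, given an exact solver. An exact solver alone thus leads to the first term of (1), and our rates are smaller. The bound of Qin and Zhang (2026) grows polynomially with the number of base arms, which here is infinite.

For finitely many arms fixed in advance, Auer (2002) and Chu et al. (2011) save a factor $\sqrt d$ by splitting the data into layers. We borrow this idea. In place of arm elimination, we bound each action's estimation error by a fraction of its suboptimality, as in Agarwal et al. (2014). Jin (2026) shows that the full $\sqrt d$ saving is impossible in linear bandits whose action sets react to past observations.

**Greedy decisions and curvature.** Greedy policies can succeed when every action is informative (Mersereau et al. 2009) or contexts are diverse (Bastani et al. 2021). Curved decision sets permit logarithmic regret under full information (Huang et al. 2017). In our problem the optimal value is only close to a smooth function, and feedback is aggregated over zones.

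Our proofs also use the self-bounding property of nonnegative smooth functions (Srebro et al. 2010), the least-squares recursion of Lai and Wei (1982) with the projection of Hazan et al. (2007), and the perturbation argument of Kalai and Vempala (2005).

## 3 The model

### 3.1 Formulation

**Layouts and sales.** On day $t$ the retailer sees a bounded region $\mathcal X_t\subset\mathbb R^2$, a context function $W_t$, and a possibly infinite family $\mathcal A_t$ of feasible layouts. A layout is a set $A=\{x_1,\dots,x_n\}\subset\mathcal X_t$ with $1\le n\le N$. As in Section 3.1 of CQZ, customers use the nearest store, which divides $\mathcal X_t$ into zones $\mathcal X_j$. Store $j$ has mean sales $\theta^{*\top}g_j$, where $\theta^*\in\mathbb R^d$ is unknown and

$$g_j=\int_{\mathcal X_j}\kappa(A,x;W_t(x))\,dx$$

for a known kernel $\kappa$. After deploying $A_t$, the retailer observes $Y_t=G_t\theta^*+\epsilon_t$. The rows of $G_t$ are the vectors $g_j^\top$ of $A_t$.

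**Objective.** Integrating the profit density of CQZ over a zone gives a known function $F_j$ of its mean sales. This function may depend on the day, the store and the zone. Define

$$r_t(A;\theta)=\sum_jF_j(\theta^\top g_j),\qquad r_t^*(\theta)=\sup_{A\in\mathcal A_t}r_t(A;\theta),$$

$$\mathsf{Regret}(T)=\sum_{t=1}^T\big[r_t^*(\theta^*)-r_t(A_t;\theta^*)\big].$$

This is at least the regret against any feasible benchmark, including the CA layout.

**Assumption 1** (Boundedness). The parameter $\theta^*$ lies in a known compact convex set $\Theta$ on which $\|\theta\|_2\le\beta_\Theta$. For every $t$ and $A\in\mathcal A_t$:

(I) $\sum_j\|g_j\|_2^2\le\bar g^2$ and $r_t^*(\theta^*)-r_t(A;\theta^*)\le r_{\max}$.

(II) On the interval $I_j=\{\theta^\top g_j:\theta\in\Theta\}$, the function $F_j$ is $L$-Lipschitz and $|F_j|\le B$.

**Assumption 2** (Noise). Conditionally on everything known before $Y_t$ is observed, $\mathbb E\exp(v^\top\epsilon_t)\le\exp(\sigma^2\|v\|_2^2/2)$ for every $v$.

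These correspond to Assumptions 3–4 and Lemma 9 of CQZ. The vector form of Assumption 2 is the one used in the proof of their Lemma 7. Throughout, $\delta\in(0,1)$ and

$$\lambda=\sigma^2/\beta_\Theta^2,\qquad \Gamma=d\log\big(e+T\bar g^2/(\lambda d)\big).$$

### 3.2 Challenges

**Wide confidence sets.** An ellipsoid that controls every direction in $\mathbb R^d$ has radius of order $\sqrt d$. A union bound over whole layouts costs $\sqrt N$ instead. We must avoid both factors.

**Discontinuous decisions.** A small change in $\theta$ can add a store and move all the others. The CA errors of two nearby parameters therefore need not cancel.

### 3.3 Continuous approximation

The CA model replaces a layout by a zone-area function $z(x)$, with profit density $\psi_\theta(z(x);W_t(x))$. Its value is

$$J_t(\theta)=\int_{\mathcal X_t}\max_{z>0}\psi_\theta(z;W_t(x))\,dx.$$

We write $\mathsf P_t(\theta)\in\mathcal A_t$ for the *CA layout*, obtained by discretizing the pointwise maximizer.

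**Basic case.** In Case 2 of CQZ, the demand density is $\rho=\theta^\top W_t(x)$ and $\psi=(c_1-c_2\sqrt z)\rho-c_3/z$. The constants are the unit margin, a replenishment coefficient and the opening cost. The same cost formulas, evaluated at the area of a zone and its sales $y$, give

$$F_j(y)=\big(c_1-c_2\sqrt{|\mathcal X_j|}\big)y-c_3. \tag{2}$$

## 4 The learning algorithms

An *$\eta$-solver* is a deterministic measurable rule that returns a feasible layout whose objective value is within $\eta$ of the supremum. We call it *exact* if $\eta\le1/T$.

### 4.1 Layered Learning

Let $R$ be a known bound on the distance from a customer to the nearest store. Any bound on the diameters of the regions will do. Let $P_j$ be the Voronoi cell of $x_j$ intersected with the axis-parallel square of side $2R$ centered at $x_j$. Then $P_j$ is a convex polygon and $\mathcal X_j=\mathcal X_t\cap P_j$. Denote its number of vertices by $k_j\ge3$. Fix a square of side $D\ge1$ that contains all these polygons.

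**Lemma 1.** Every layout satisfies $\sum_jk_j\le10N$.

The algorithm files past days in disjoint layers $1,\dots,S$. With sums over the days currently in layer $\ell$, put

$$V_\ell=\lambda I+\sum_sG_s^\top G_s,\qquad\hat\theta_\ell=V_\ell^{-1}\sum_sG_s^\top Y_s.$$

Writing $[\cdot]_{I_j}$ for projection onto $I_j$, define

$$\hat r_\ell(A)=\sum_jF_j\big([\hat\theta_\ell^\top g_j]_{I_j}\big),\qquad w_\ell(A)=\sum_j\min\Big\{2B,\ L\gamma\sqrt{k_j}\,\|g_j\|_{V_\ell^{-1}}\Big\}.$$

Set $\hat r_0\equiv0$ and $\tau_\ell=2^{S-\ell}\tau$. Section 5.1 specifies $S$, $\gamma$ and $\tau$.

> **Algorithm Layered Learning.** On each day:
>
> 1. For $\ell=1,\dots,S$:
>    - Let $A^\ell$ be the output of the $\eta$-solver for the objective $\hat r_{\ell-1}+8w_\ell$.
>    - If $w_\ell(A^\ell)>\tau_\ell$, deploy $A^\ell$, file the day in layer $\ell$, and end the day.
> 2. If no layout was deployed, deploy $A^S$ and leave the day unfiled.

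The decision to file a day in layer $\ell$ never reads the sales stored in that layer.

### 4.2 CA-Greedy

The second algorithm plans as if its estimate were correct. Let $\|u\|_t^2=\int_{\mathcal X_t}(u^\top W_t(x))^2dx$, where now $W_t(x)\in\mathbb R^d$. A *perturbation of radius $a$* is a random vector $\xi$ such that $\xi^\top W_t$ is uniform on the ball of radius $a$ in the space $\{u^\top W_t:u\in\mathbb R^d\}\subset L^2(\mathcal X_t)$.

> **Algorithm CA-Greedy.** Start with any $\theta_1\in\Theta$ and $\Sigma_1=\lambda I$. On day $t$:
>
> 1. *Plain version:* deploy the output of the $\eta$-solver for $r_t(\cdot;\theta_t)$.
>    *Perturbed version:* deploy $\mathsf P_t(\theta_t+\xi_t)$ for a fresh perturbation $\xi_t$.
> 2. Set $\Sigma_{t+1}=\Sigma_t+G_t^\top G_t$.
> 3. Obtain $\theta_{t+1}$ by projecting $\theta_t+\Sigma_{t+1}^{-1}G_t^\top(Y_t-G_t\theta_t)$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_{t+1}}$.

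### 4.3 Solving the daily problem

Neither algorithm maximizes over a confidence set. Each objective is a sum of zone scores, which permits dynamic programming.

**Proposition 1.** Let $0<s<R$. Suppose there are $M\ge2$ candidate sites, and every point of $\mathcal X_t$ is within $R-s$ of one. Let $\mathcal A_t$ consist of all sets of sites that are pairwise at least $s$ apart and leave every customer within $R$ of a store. Suppose $g_j$ depends on the layout only through $(x_j,\mathcal X_j)$.

For every integer $K\ge1$, the objectives of Sections 4.1 and 4.2 can be maximized within $\eta=18BN/K$ using $M^{O(KR^2/s^2)}$ zone evaluations and feasibility tests. They can be maximized exactly using $M^{O(DR/s^2)}$ such operations.

The exponents do not depend on $d$. For a square city with $R/s$ bounded, the second exponent is $O(\sqrt N)$.

## 5 Regret analysis

### 5.1 Regret without a CA gap

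**Assumption 3** (Exogeneity and locality).

(I) The sequence $(\mathcal X_t,W_t,\mathcal A_t)$ and the profit functions are fixed in advance and revealed day by day. The conditional law of $\epsilon_t$ depends only on $t$ and $A_t$.

(II) We have $g_j=g_t(x_j,\mathcal X_j)$, where

$$\|g_t(x,C)-g_t(x',C')\|_2\le L_\kappa\big(\|x-x'\|_2+|C\triangle C'|\big).$$

Part (I) covers random exogenous contexts, such as weather, by conditioning on them. It also lets the noise level depend on the layout. Cases 1–3 of CQZ use the kernel $W_t(x)e^{-c_0\|x-x_j\|_2}$ with $c_0\ge0$. It satisfies (II) with $L_\kappa=\sup_{t,x}\|W_t(x)\|_2\max\{1,c_0|\mathcal X_t|\}$.

Choose

$$S=\max\Big\{1,\Big\lceil\log_2\frac{r_{\max}\sqrt T}{L\sigma}\Big\rceil\Big\},\qquad m=\Big\lceil54L_\kappa D^2\sqrt{dNT/\lambda}\Big\rceil,$$

$$\gamma=\sigma\Big(1+\sqrt{2\log(4dSTm^3/\delta)}\Big),\qquad\tau=L\gamma\sqrt{20N\Gamma/T}.$$

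The radius $\gamma$ is only logarithmic in $d$. It suffices because we take a union bound over polygons, and Lemma 1 limits their total complexity.

**Lemma 2.** Under Assumptions 1–3, with probability at least $1-\delta$, every day $t$, layer $\ell$ and layout $A\in\mathcal A_t$ satisfy

$$|\hat r_\ell(A)-r_t(A;\theta^*)|\le w_\ell(A)+\tau.$$

The next lemma charges each day's regret to the uncertainty of the deployed layout.

**Lemma 3.** On the event of Lemma 2, a day on which $A^\ell$ is deployed has regret at most $32\max\{w_\ell(A^\ell),\tau_\ell\}+2\eta$.

**Theorem 1** (Regret of Layered Learning). Under Assumptions 1–3, with probability at least $1-\delta$,

$$\mathsf{Regret}(T)\le430L\gamma\sqrt{N\Gamma T}+2r_{\max}S\Gamma+2\eta T.$$

With an exact solver, this is $\tilde O(L\sigma\sqrt{dNT}+d\,r_{\max})$.

Theorem 1 uses none of Assumptions 1, 2, 4(II) and 5 of CQZ. Its leading term also lacks their factor $r_{\max}$. The last term reflects only the tolerance of the solver, which the retailer controls.

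### 5.2 Regret under a uniform CA gap

For $\omega>0$, define $\Theta_t^+=\{\theta+u:\theta\in\Theta,\ \|u\|_t\le\omega\}$. The within-zone variation of demand is

$$\mathrm{Var}_t(\theta;A)=\sum_j\min_{c\in\mathbb R}\int_{\mathcal X_j}(\theta^\top W_t(x)-c)^2dx.$$

**Assumption 4** (Uniform CA gap). The kernel is $h_t(A,x)W_t(x)$ with $0<h_0\le h_t\le1$, and $\mathsf P_t$ depends on $\theta$ only through $\theta^\top W_t\in L^2(\mathcal X_t)$. All zones have area at least $z_0>0$. There are $\beta,H,\omega>0$ such that, for all $t$, $A\in\mathcal A_t$ and $\theta\in\Theta_t^+$:

(I) $r_t(A;\theta)\le J_t(\theta)+\beta$ and $r_t(\mathsf P_t(\theta);\theta)\ge J_t(\theta)-\beta$.

(II) $\mathrm{Var}_t(\theta;A)\le\beta/H$.

(III) $J_t(\cdot)-r_t(A;\cdot)-\frac H2\|\cdot\|_t^2$ is concave on $\Theta_t^+$.

The constant $\beta$ is the counterpart of $\beta_{\mathsf{CA}}$. Part (I) says that the CA model is accurate, and part (II) bounds the kind of variance from which CQZ build $\beta_{\mathsf{CA}}$. We require both on all of $\Theta_t^+$, so $\beta$ may exceed $\beta_{\mathsf{CA}}$. Part (III) replaces their Hessian bound. In the basic case it holds whenever $\max_z\psi$ has second derivative at most $H$ in $\rho$.

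We call the gap *small* if $\beta\le h_0H\omega^2/8$. Put

$$a=\sqrt{2\beta/H},\qquad E=\frac{40\sigma^2(\Gamma+\log(2/\delta))}{h_0^2z_0},$$

so that $E=O(d\log T)$. A small gap has two consequences. First, every layout is informative.

**Lemma 4.** Under Assumption 4 with a small gap, every layout and every $u\in\mathbb R^d$ satisfy

$$\|u\|_t^2\le\frac{8}{7h_0^2z_0}\sum_j(u^\top g_j)^2.$$

Second, the shortfall of a good layout from the CA value grows slowly with the parameter. Let $\phi_A(\theta)=J_t(\theta)+\beta-r_t(A;\theta)$, which is nonnegative on $\Theta_t^+$.

**Lemma 5.** Under Assumption 4 with a small gap, let $\theta$ be within $\|\cdot\|_t$-distance $a$ of $\Theta$. For $\theta'\in\Theta_t^+$ and $y=\|\theta'-\theta\|_t/a$,

$$\phi_A(\theta')\le\phi_A(\theta)+(\phi_A(\theta)+\beta)y+\beta y^2.$$

For a good layout, the slope in this bound is of order $\sqrt{H\beta}$ per unit of estimation error. The next lemma controls that error through the observed sales.

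**Lemma 6.** Under Assumptions 1–2, however the layouts are chosen, the estimates of CA-Greedy have the following property with probability at least $1-\delta$. There is a set $\mathcal T$ containing all but at most $2\Gamma$ days such that

$$\sum_{t\in\mathcal T}\|G_t(\theta_t-\theta^*)\|_2^2\le32\sigma^2(\Gamma+\log(2/\delta)).$$

**Theorem 2** (Regret of CA-Greedy). Suppose Assumptions 1, 2 and 4 hold, the gap is small, and $\eta\le2\beta$. With probability at least $1-\delta$, the plain version satisfies

$$\mathsf{Regret}(T)\le6\sqrt{H\beta ET}+HE+2r_{\max}\Gamma+\eta T.$$

Here contexts may react to past sales. By Assumption 4(I), the CA layout is itself a $2\beta$-solver. Using it gives regret at most $(2+c)\beta T+O(d\log T)$ for every fixed $c>0$.

If the gap is not small, then $N\le8N\beta/(h_0H\omega^2)$. Substituting this into Theorem 1 extends the square-root rate to every $\beta$.

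**Corollary 1.** Suppose Assumptions 1–4 hold and the solver is exact, with $\eta\le2\beta$. Run CA-Greedy if the gap is small and Layered Learning otherwise. With probability at least $1-\delta$,

$$\mathsf{Regret}(T)=\tilde O\Big(C\sigma\sqrt{\beta dT}+d\,r_{\max}+\frac{dH\sigma^2}{h_0^2z_0}\Big),\qquad C=\sqrt{\frac{H}{h_0^2z_0}}+L\sqrt{\frac{N}{h_0H\omega^2}}.$$

For perturbations of a fixed root-mean-square size, $\omega^2$ is proportional to the area of the city. The constant $C$ then stays bounded as the city and fleet grow together.

CQZ compare the learner with an informed retailer who uses the same planning procedure. For the perturbed procedure, that comparison is

$$\mathsf{Regret}^{\mathsf{CA}}(T)=\sum_{t=1}^T\mathbb E_\xi\big[r_t(\mathsf P_t(\theta^*+\xi);\theta^*)-r_t(\mathsf P_t(\theta_t+\xi);\theta^*)\big],$$

where $\mathbb E_\xi$ averages over the current perturbation only.

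**Theorem 3** (Regret of perturbed CA-Greedy). Suppose Assumptions 1, 2 and 4 hold and the gap is small. Use perturbations of radius $a$. With probability at least $1-\delta$,

$$\mathsf{Regret}^{\mathsf{CA}}(T)\le8\sqrt{dH\beta ET}+HE+2r_{\max}\Gamma.$$

Moreover, every benchmark layout $\mathsf P_t(\theta^*+\xi)$ earns at least $r_t^*(\theta^*)-6\beta$.

No continuity of the discretization procedure is required.

### 5.3 Lower bound

**Theorem 4.** Let $d,q,k\ge1$ be integers and let $T\ge d\max\{1,\sigma^2\}$. There is an instance of the basic case that satisfies Assumptions 1–4 with

$$N=8qk,\quad\beta=2q/k,\quad L=4,\quad H=2,\quad h_0=1,\quad z_0=\tfrac14,\quad N/\omega^2\le128,$$

and on which every policy has

$$\sup_{\theta^*\in\Theta}\mathbb E\,\mathsf{Regret}(T)\ge\frac{\sigma}{46}\sqrt{\beta dT}.$$

For $k=1$ the bound is $\sigma\sqrt{dNT}/92$, which matches Theorem 1. As $q$ and $k$ vary, $\beta$ ranges from order $1/N$ to order $N$. The leading term of Corollary 1 is therefore optimal, up to logarithms, throughout that range.

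## 6 Managerial insights

**When to experiment.** If every plausible demand pattern varies little within a zone and the CA model is accurate, ordinary operations supply enough data. Setting aside days for experiments cannot improve the worst-case rate by more than logarithmic factors.

**What the CA gap costs.** A loss that recurs every day comes from solving the location problem approximately, and more computation reduces it. The loss that no policy can avoid grows only as the square root of the gap.

## 7 Conclusion

For exogenous contexts and local features, the minimax regret of online store location has leading term $\tilde\Theta(\sqrt{dNT})$. Under a uniform CA gap it has leading term $\tilde\Theta(\sqrt{\beta dT})$.

We do not attain these rates in time polynomial in $N$, and Proposition 1 covers only finite site sets with a spacing constraint. We also do not know whether the extra factor $\sqrt d$ in Theorem 3 is necessary. The constants have not been optimized, and the algorithms have not been tested numerically.

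## A Notation

| Symbol | Meaning |
|---|---|
| $g_j$, $G_t$ | feature vector of a zone; feature matrix of the deployed layout |
| $r_t$, $r_t^*$ | expected profit; its supremum over layouts |
| $J_t$, $\mathsf P_t$ | CA value; CA layout |
| $P_j$, $k_j$ | polygon describing a zone; its number of vertices |
| $V_\ell$, $\Sigma_t$ | design matrices of the two algorithms |
| $\eta$, $\beta$ | solver tolerance; uniform CA gap |

For a positive definite matrix $V$, we write $\|u\|_V^2=u^\top Vu$. The area of a set $C$ is $|C|$.

## B Proofs in Section 4

**Proof of Lemma 1.** By Euler's formula, the Voronoi diagram of $n$ points has at most $3n$ edges. Each edge borders two cells. Intersecting a cell with a square adds at most four sides. Hence $\sum_jk_j\le6n+4n$. □

**Proof of Proposition 1.** A store farther than $3R$ from $x_j$ has a bisector with $x_j$ that misses the square around $x_j$. So $P_j$, and hence the score of store $j$, is determined by the stores within $3R$. Scores lie in $[-B,17B]$. Give score zero to any local configuration that occurs in no feasible layout. Call a set of sites *separated* if its points are pairwise at least $s$ apart.

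*Strips.* For $i\in\{0,\dots,K-1\}$, draw vertical lines at the abscissas $13R(i+K\mathbb Z)$. The *depth* of a point is its distance to these lines. In each strip, choose a separated set of sites of depth at least $R$ that covers, within distance $R$, all customers of depth at least $2R$. Among such sets, maximize the total score of the *core* stores, meaning those of depth at least $6R$. The restriction of an optimal layout is admissible and keeps its core scores.

To solve this problem, cut the strip into rows of height $3R$. A row holds $O(KR^2/s^2)$ separated sites. Its scores and constraints involve only itself and the two adjacent rows. Dynamic programming over the contents of two consecutive rows therefore takes $M^{O(KR^2/s^2)}$ operations. Over all strips, only $O(M)$ rows meet $\mathcal X_t$.

*Merging.* The union of the strip solutions is separated. Add sites of depth less than $3R$, preserving separation, until none can be added. A customer of depth less than $2R$ is within $R-s$ of such a site, and that site is within $s$ of a store. The result is thus feasible. Added stores are more than $3R$ from core stores, so core scores do not change.

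*Loss.* Let $N_i$ be the largest size of a separated set of sites of depth less than $6R$. Non-core stores contribute at most $17BN_i$ to the optimum and at least $-BN_i$ to our layout. The loss is at most $18BN_i$.

For different $i$, the regions of depth less than $6R$ are at least $R$ apart. The union of the sets defining the $N_i$ is therefore separated. It extends to a maximal separated set, which is feasible, so $\sum_iN_i\le N$. The best of the $K$ layouts loses at most $18BN/K$.

For the exact solution, apply the dynamic program to one strip of width $D$, with all sites, customers and scores included. Each row then holds $O(DR/s^2)$ stores. □

## C Proofs in Section 5

We use a standard potential bound. Consider any subsequence of days. Let $V$ be $\lambda I$ plus the sum of $G_s^\top G_s$ over its days before $t$, and let $V'=V+G_t^\top G_t$. If $\mu_i$ are the eigenvalues of $G_tV^{-1}G_t^\top$, then

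$$\log\det V'-\log\det V=\sum_i\log(1+\mu_i).$$

This is at least $\frac12\min\{1,\sum_i\mu_i\}$. It is also at least $\sum_i\mu_i/(1+\mu_i)=\operatorname{tr}(G_tV'^{-1}G_t^\top)$. By the AM–GM inequality and Assumption 1, the increments sum to at most $\Gamma$. Along the subsequence, therefore,

$$\sum_t\min\{1,\operatorname{tr}(G_tV^{-1}G_t^\top)\}\le2\Gamma,\qquad\sum_t\operatorname{tr}(G_tV'^{-1}G_t^\top)\le\Gamma. \tag{3}$$

### C.1 Proofs in Section 5.1

**Proof of Lemma 2.**

*Step 1: independence.* Take independent uniform seeds $U_{t,\ell}$ for $t\le T$ and $\ell\le S+1$, where index $S+1$ stands for unfiled days. By Assumption 3(I), we may generate $\epsilon_t$ as a fixed function of $(t,A_t,U_{t,\ell})$, with $\ell$ the layer of day $t$. The layer is chosen before sales are seen, so the law of the process is unchanged.

Fix $\ell\le S$, and let $\mathcal U$ collect all seeds whose second index is less than $\ell$. The first $\ell$ iterations of the loop read only sales from layers below $\ell$ and features from layers up to $\ell$. By induction on $t$, the following are functions of $\mathcal U$:

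- the days and layouts filed in layers up to $\ell$;
- the sales filed in layers below $\ell$.

Given $\mathcal U$, layer $\ell$ thus has a fixed design and independent noise vectors.

Fix a day $t$, and write $V=V_\ell$ and $u=\hat\theta_\ell-\theta^*$. For a fixed vector $g$,

$$g^\top u=\sum_s(G_sV^{-1}g)^\top\epsilon_s-\lambda g^\top V^{-1}\theta^*.$$

Given $\mathcal U$, the sum is sub-Gaussian with variance proxy at most $\sigma^2\|g\|_{V^{-1}}^2$. The last term has absolute value at most $\sqrt\lambda\beta_\Theta\|g\|_{V^{-1}}=\sigma\|g\|_{V^{-1}}$. With $p=\delta/(4dST)$, it follows that for every $k\ge1$,

$$\mathbb P\big(|g^\top u|>\gamma\sqrt k\,\|g\|_{V^{-1}}\big)\le2(p/m^3)^k. \tag{4}$$

*Step 2: counting zones.* Divide the square of side $D$ into $m^2$ equal cells. The *type* of a pair $(x_j,P_j)$ lists the cells containing the store and the vertices of its polygon. There are at most $m^{2k+2}\le m^{3k}$ types with $k\ge3$ vertices.

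For two pairs of the same type, corresponding points are within $\zeta=\sqrt2D/m$. By convexity, each polygon lies in the $\zeta$-neighborhood of the other. Both have perimeter at most $4D$. Steiner's formula therefore bounds the area of their symmetric difference by $2(4D\zeta+\pi\zeta^2)\le18D\zeta$. By Assumption 3(II), their feature vectors differ by at most

$$19L_\kappa D\zeta\le27L_\kappa D^2/m\le\nu:=\tfrac12\sqrt{\lambda/(dNT)}.$$

*Step 3: union bound.* Fix one representative feature vector for each type occurring in $\mathcal A_t$. These vectors are deterministic. Apply (4) to each of them with its number of vertices $k$, and to the $d$ coordinate vectors with $k=1$. The total failure probability is at most

$$2\sum_{k\ge3}p^k+2dp\le4dp=\delta/(ST).$$

Outside this event, $\|u\|_2\le\gamma\sqrt{d/\lambda}$. Comparing a zone with its representative gives

$$|g_j^\top u|\le\gamma\sqrt{k_j}\Big(\|g_j\|_{V^{-1}}+\frac{\nu}{\sqrt\lambda}\Big)+\nu\gamma\sqrt{d/\lambda}\le\gamma\sqrt{k_j}\Big(\|g_j\|_{V^{-1}}+\frac1{\sqrt{NT}}\Big).$$

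The error in the profit of that zone is at most $\min\{2B,L|g_j^\top u|\}$. Lemma 1 gives $\sum_j\sqrt{k_j}\le\sqrt{10}\,N$. The total error is thus at most $w_\ell(A)+L\gamma\sqrt{10N/T}\le w_\ell(A)+\tau$. A union bound over $t$ and $\ell$ finishes the proof. □

**Proof of Lemma 3.** Fix the day, and write $r(A)=r_t(A;\theta^*)$ and $\Delta(A)=r_t^*(\theta^*)-r(A)$. Adding a constant to an objective preserves $\eta$-optimality, so in the analysis we may take $\hat r_0\equiv r_t^*(\theta^*)$. Consider the statement

$$|\hat r_\ell(A)-r(A)|\le\tfrac14\Delta(A)+4\tau_\ell+\tfrac16\eta\quad\text{for all }A\in\mathcal A_t. \tag{5}$$

It holds for $\ell=0$, since $\tau_0\ge r_{\max}$.

Suppose it holds for $\ell-1$ and the loop reaches $\ell$. For every $A$,

$$\hat r_{\ell-1}(A)+8w_\ell(A)\le\hat r_{\ell-1}(A^\ell)+8w_\ell(A^\ell)+\eta.$$

Applying (5) on both sides, with $\tau_{\ell-1}=2\tau_\ell$, yields

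$$8w_\ell(A)+\tfrac34\Delta(A^\ell)\le\tfrac54\Delta(A)+8w_\ell(A^\ell)+16\tau_\ell+\tfrac43\eta. \tag{6}$$

If $w_\ell(A^\ell)\le\tau_\ell$, then (6) gives $w_\ell(A)\le\frac5{32}\Delta(A)+3\tau_\ell+\frac16\eta$. Together with Lemma 2 and $\tau\le\tau_\ell$, this proves (5) for $\ell$. Hence (6) holds at every layer the loop reaches.

Letting $\Delta(A)\to0$ in (6) gives $\Delta(A^\ell)\le32\max\{w_\ell(A^\ell),\tau_\ell\}+\frac{16}9\eta$. □

**Proof of Theorem 1.** Work on the event of Lemma 2. For a day $t$ filed in layer $\ell$, let $Q_t=\sum_j\|g_j\|_{V_\ell^{-1}}^2$ for the deployed layout. By (3), each layer has at most $2\Gamma$ days with $Q_t>1$. These days cost at most $2r_{\max}S\Gamma$ in total.

By Cauchy–Schwarz and Lemma 1, $w_\ell(A_t)^2\le10L^2\gamma^2NQ_t$. Every day filed in layer $\ell$ has $w_\ell(A_t)>\tau_\ell$. Summing over its days with $Q_t\le1$ and using (3),

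$$\sum_tw_\ell(A_t)\le\frac1{\tau_\ell}\sum_tw_\ell(A_t)^2\le\frac{20L^2\gamma^2N\Gamma}{\tau_\ell}=2^{\ell-S}T\tau.$$

The sum over layers is at most $2T\tau$. On unfiled days, the maximum in Lemma 3 equals $\tau$. Lemma 3 therefore bounds the remaining regret by $96T\tau+2\eta T$. Finally, $96\sqrt{20}<430$. □

### C.2 Proofs in Section 5.2

**Proof of Lemma 4.** The map $\mathrm{Var}_t(\cdot;A)$ is a nonnegative quadratic form. If $\|u\|_t\le\omega$, the parallelogram law and Assumption 4(II) give

$$\mathrm{Var}_t(u;A)\le\tfrac12\big[\mathrm{Var}_t(\theta^*+u;A)+\mathrm{Var}_t(\theta^*-u;A)\big]\le\beta/H.$$

By homogeneity and the small gap, $\mathrm{Var}_t(u;A)\le h_0\|u\|_t^2/8$ for every $u$.

Let $f=u^\top W_t$ and $h=h_t(A,\cdot)$. On zone $j$, split the weighted second moment of $f$ into its mean and variance parts:

$$h_0\int_{\mathcal X_j}f^2\le\int_{\mathcal X_j}f^2h=\frac{(u^\top g_j)^2}{\int_{\mathcal X_j}h}+\min_c\int_{\mathcal X_j}(f-c)^2h.$$

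Sum over $j$, using $\int_{\mathcal X_j}h\ge h_0z_0$ and $h\le1$. This gives

$$h_0\|u\|_t^2\le\frac1{h_0z_0}\sum_j(u^\top g_j)^2+\frac{h_0}8\|u\|_t^2,$$

and the claim follows by rearranging. □

**Proof of Lemma 5.** If $y=0$, the whole line through $\theta$ and $\theta'$ lies in $\Theta_t^+$. On that line $\phi_A$ is concave and nonnegative, hence constant.

Otherwise let $v=(\theta'-\theta)/y$, so that $\|v\|_t=a$. The small gap gives $2a\le\omega$, and hence $\theta-v\in\Theta_t^+$. Since $Ha^2/2=\beta$, Assumption 4(III) shows that $f(s)=\phi_A(\theta+sv)-\beta s^2$ is concave on $[-1,y]$. Also $f(-1)\ge-\beta$. Therefore

$$\frac{f(y)-f(0)}y\le f(0)-f(-1)\le\phi_A(\theta)+\beta.\qquad\square$$

**Proof of Lemma 6.** Put $u_t=\theta_t-\theta^*$, $p_t=G_tu_t$ and $\Pi_t=G_t\Sigma_{t+1}^{-1}G_t^\top$. Then $0\preceq\Pi_t\preceq I$, and (3) gives $\sum_t\operatorname{tr}\Pi_t\le\Gamma$. Projection does not increase the distance to $\theta^*$, so

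$$\begin{aligned}\|u_{t+1}\|_{\Sigma_{t+1}}^2&\le\|u_t+\Sigma_{t+1}^{-1}G_t^\top(\epsilon_t-p_t)\|_{\Sigma_{t+1}}^2\\&=\|u_t\|_{\Sigma_t}^2-p_t^\top(I-\Pi_t)p_t+2v_t^\top\epsilon_t+\epsilon_t^\top\Pi_t\epsilon_t,\end{aligned}$$

where $v_t=(I-\Pi_t)p_t$. Let $Q=\sum_tp_t^\top(I-\Pi_t)p_t$. Since $\lambda\|u_1\|_2^2\le4\sigma^2$, telescoping gives

$$Q\le4\sigma^2+\sum_t2v_t^\top\epsilon_t+\sum_t\epsilon_t^\top\Pi_t\epsilon_t. \tag{7}$$

By Assumption 2, $\exp\sum_t\big(v_t^\top\epsilon_t/(2\sigma^2)-\|v_t\|_2^2/(8\sigma^2)\big)$ has mean at most one. Moreover, $\sum_t\|v_t\|_2^2\le Q$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_t2v_t^\top\epsilon_t\le Q/2+4\sigma^2\log(2/\delta).$$

For the last sum in (7), let $Z$ be an independent standard Gaussian vector. Conditionally on the information before $Y_t$,

$$\mathbb E\,e^{\epsilon_t^\top\Pi_t\epsilon_t/(4\sigma^2)}=\mathbb E\,e^{Z^\top\Pi_t^{1/2}\epsilon_t/(\sqrt2\sigma)}\le\mathbb E\,e^{Z^\top\Pi_tZ/4}=\det(I-\Pi_t/2)^{-1/2}\le e^{\operatorname{tr}\Pi_t/2}.$$

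Iterating this bound and applying Markov's inequality shows that, with probability at least $1-\delta/2$,

$$\sum_t\epsilon_t^\top\Pi_t\epsilon_t\le2\sigma^2\Gamma+4\sigma^2\log(2/\delta).$$

On both events, (7) and $\Gamma\ge1$ give $Q\le16\sigma^2(\Gamma+\log(2/\delta))$.

Take $\mathcal T=\{t:\operatorname{tr}\Pi_t\le1/2\}$. It omits at most $2\Gamma$ days, and $\sum_{t\in\mathcal T}\|p_t\|_2^2\le2Q$. □

Write $e_t=\|\theta_t-\theta^*\|_t$. Lemmas 4 and 6 imply that, with probability at least $1-\delta$,

$$\sum_{t\in\mathcal T}e_t^2\le E,\qquad\sum_{t\in\mathcal T}e_t\le\sqrt{ET}. \tag{8}$$

In the next two proofs, fix $t$ and put $y=e_t/a$. Then $\beta y=e_t\sqrt{H\beta/2}$ and $\beta y^2=He_t^2/2$.

**Proof of Theorem 2.** By Assumption 4(I), the supremum defining $r_t^*(\theta^*)$ may be restricted to layouts $A$ with $\phi_A(\theta^*)\le2\beta$. The same assumption gives $\phi_{A_t}(\theta_t)\le2\beta+\eta\le4\beta$. For such an $A$,

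$$\begin{aligned}r_t(A;\theta^*)-r_t(A_t;\theta^*)={}&[\phi_{A_t}(\theta^*)-\phi_{A_t}(\theta_t)]+[\phi_{A_t}(\theta_t)-\phi_A(\theta_t)]\\&+[\phi_A(\theta_t)-\phi_A(\theta^*)].\end{aligned}$$

The middle bracket is at most $\eta$. By Lemma 5, the first is at most $5\beta y+\beta y^2$ and the last is at most $3\beta y+\beta y^2$. The regret of day $t$ is thus at most

$$\eta+6\sqrt{H\beta}\,e_t+He_t^2.$$

Sum over $\mathcal T$ using (8), and charge $r_{\max}$ to each other day. □

**Proof of Theorem 3.** Define $f(\theta)=\phi_{\mathsf P_t(\theta)}(\theta^*)\ge0$. Let $\theta$ be within distance $a$ of $\Theta$, and let $y'=\|\theta-\theta^*\|_t/a$. Since $\phi_{\mathsf P_t(\theta)}(\theta)\le2\beta$, Lemma 5 gives

$$f(\theta)\le\beta(2+3y'+y'^2). \tag{9}$$

For $\theta=\theta^*+\xi$ this is at most $6\beta$. As $r_t^*(\theta^*)\le J_t(\theta^*)+\beta$, the last claim of the theorem follows.

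The contribution of day $t$ to $\mathsf{Regret}^{\mathsf{CA}}$ is $\mathbb E_\xi f(\theta_t+\xi)-\mathbb E_\xi f(\theta^*+\xi)$. These are averages over two balls of radius $a$ whose centers are $ay$ apart, in a Euclidean space of dimension $p\le d$. If $p=0$, they are equal.

Otherwise, rescale the balls to radius one, and let $v_p$ denote their volume. On each chord of the first ball parallel to the displacement, a length of at most $y$ lies outside the second ball. Also,

$$\frac{v_p}{v_{p-1}}=\int_{-1}^1(1-s^2)^{(p-1)/2}ds\ge\frac2{\sqrt{ep}}\ge\frac1{\sqrt p},$$

as one sees by restricting to $|s|\le p^{-1/2}$. The fraction of the first ball outside the second is therefore at most $\min\{1,\sqrt d\,y\}$.

On the first ball $y'\le1+y$, so (9) gives $f\le\beta(6+5y+y^2)$. The common part of the two averages cancels, and $f\ge0$. Day $t$ thus contributes at most

$$\min\{1,\sqrt d\,y\}\,\beta(6+5y+y^2)\le11\sqrt d\,\beta y+\beta y^2\le8\sqrt{dH\beta}\,e_t+He_t^2.$$

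Sum over $\mathcal T$ using (8), and charge $r_{\max}$ to each other day. □

### C.3 Proof in Section 5.3

**Proof of Theorem 4.**

*The instance.* Define $\alpha$ by $2\alpha^{3/2}\big(k^{-1/2}-(k+1)^{-1/2}\big)=1$. The mean value theorem gives $k<\alpha<k+1$. The region consists of $q$ districts, each an $\alpha\times1$ rectangle, at mutual distances greater than 2.

A layout is feasible if every customer is within distance 2 of a store and every zone has area at least $1/4$. Each zone then lies in one district and has area at most 4. There are at most $4q\alpha\le8qk$ stores, and the districts can be planned independently.

Use (2) with $(c_1,c_2,c_3)=(4,2,1)$, so that $L=4$. Let $\Theta=[3/4,5/4]^d$, and let the noises be independent $\mathcal N(0,\sigma^2)$ variables. The kernel $W_t$ is constant in space and equal to coordinate vector number $i(t)$, where $i(t)$ cycles through $1,\dots,d$. Demand on day $t$ has constant density $\rho=\theta_{i(t)}$. Assumptions 1–3 hold.

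By convexity of $z\mapsto z^{3/2}$, a district with $n$ stores earns at most

$$\Psi(n,\rho)=4\alpha\rho-2\rho\alpha^{3/2}n^{-1/2}-n.$$

Equality holds when the stores sit at the centers of $n$ equal slices of the district. That layout is feasible whenever $1/4\le\alpha/n\le2$, which includes $n=k$ and $n=k+1$.

*Assumption 4.* Take $\omega=\sqrt{q\alpha}/4$. Then $N/\omega^2\le128$, and $\rho\in[1/2,3/2]$ on $\Theta_t^+$. Over real $n>0$, the function $\Psi$ is concave and is maximized at $n_*=\alpha\rho^{2/3}\in[\alpha/2,3\alpha/2]$. Moreover,

$$J_t=q\Psi(n_*,\rho)=q\alpha(4\rho-3\rho^{2/3}),$$

so $J_t$ is at least the profit of every layout.

Let $\mathsf P_t$ use $\lceil n_*\rceil$ equal slices per district. Their width lies in $[2/5,2]$, so this is feasible. For $n\ge n_*$ we have $|\partial_n^2\Psi|\le3/(2n_*)$. Rounding up therefore loses at most $3/(4n_*)\le2/k$ per district, which proves (I).

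Part (II) holds because demand is constant in space. Part (III) holds with $H=2$, because $r_t$ is affine in $\theta$ and the second derivative of $4\rho-3\rho^{2/3}$ is $\frac23\rho^{-4/3}\le2$.

*The bound.* We use Assouad's method. Draw $\theta^*$ uniformly from $\{1-\Delta,1+\Delta\}^d$, where

$$\Delta=\frac\sigma8\sqrt{\frac d{qkT}}\le\frac18.$$

The choice of $\alpha$ gives $\Psi(k+1,\rho)-\Psi(k,\rho)=\rho-1$. By concavity in $n$, a district loses at least $\Delta$ in each of two situations:

- $\rho=1+\Delta$ and it has at most $k$ stores;
- $\rho=1-\Delta$ and it has more than $k$ stores.

Consider two parameters that differ only in coordinate $i$. Given the layout, the distributions of sales differ only on the at most $2T/d$ days with $i(t)=i$. On each such day their Kullback–Leibler divergence is

$$\sum_j\frac{(2\Delta|\mathcal X_j|)^2}{2\sigma^2}\le\frac{8q\alpha\Delta^2}{\sigma^2}\le\frac{16qk\Delta^2}{\sigma^2}.$$

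By the chain rule, the divergence between the laws of the two histories is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For each day and district, one of the two situations therefore occurs with probability at least $1/4$ under the prior. The expected regret is at least

$$\frac{qT\Delta}4=\frac\sigma{32}\sqrt{\frac{qdT}k}\ge\frac\sigma{46}\sqrt{\beta dT}.\qquad\square$$
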